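# When Do Actions Speak? Characterizing the Learnability of the Quantal Stackelberg Equilibrium with a Farsighted Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which reward classes allow a leader to learn a quantal Stackelberg equilibrium (QSE) of an episodic Markov game from the actions of a farsighted follower. The answer depends on whether her action may be contingent on his current action. If it may, the class is polynomially learnable in all games of bounded coverability if and only if it has polynomial metric entropy, as in supervised learning. Neither an identifiability constraint nor a bounded eluder dimension is needed. If the players move simultaneously, the class is polynomially learnable if and only if it also has polynomial statistical query dimension. A single ReLU neuron separates the two cases exponentially, even in a two-step game with known dynamics, and the separation disappears when the follower is myopic. Finally, for finite reward classes $\mathcal F$, the minimax regret of a contingent leader is of order $(\log|\mathcal F|)^{1/3}T^{2/3}$.

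## 1 Introduction

In multi-agent reinforcement learning (RL), an agent seldom observes what the others want and must infer it from what they do. Chen, Wang and Yang (2023), henceforth CWY, formalized this task in a leader-follower Markov game. The leader (she) commits to a policy. The follower (he) answers with the entropy-regularized optimal policy for a reward that she never sees. Her best commitment and his response form a quantal Stackelberg equilibrium.

For a farsighted follower, the online guarantee of CWY rests on two hypotheses about his reward class. One is a known linear constraint on every vector $r_h(s,a,\cdot)$. This excludes, for example, a discretionary payment that he receives whatever he does, and CWY leave its removal open. The other is a bound on certain eluder dimensions, which is rarely available beyond generalized linear models. Their bound also contains a term exponential in the horizon. This leaves a basic question:

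*For which reward classes can the QSE be learned from the actions of a farsighted follower?*

There are three difficulties. **(a)** The reward is not identifiable, and errors can compound as they pass backward through the follower's planning. **(b)** The leader cannot experiment freely at a state, because announcing the experiment changes whether the follower goes there. **(c)** The follower decides before later states are drawn. His choice therefore reveals an *average* of future rewards, and need not reveal anything about the reward at the state that is then reached.

We show that (a) and (b) can be overcome for every reward class. Whether (c) can be overcome depends on the form of commitment. A *contingent* leader, as in CWY, may let her action depend on his current action. She can offer him a menu at the realized state and so obtain a labeled example. A *simultaneous* leader may be confined to averages, that is, to statistical queries. CWY present these leaders as close variants, but they differ exponentially.

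**Our Contributions.**

(i) We characterize polynomial learnability for every reward class and both leaders (Theorem 6.2). Metric entropy is necessary and sufficient for a contingent leader. Metric entropy together with a statistical query (SQ) dimension is necessary and sufficient for a simultaneous leader. The transition kernel is unknown in the upper bounds and known in the lower bounds.

(ii) In the protocol of CWY, with Markov commitments only, we obtain sample complexity of order $\log(\text{number of models})/\epsilon^2$ with no condition on the rewards (Theorem 5.2). For fixed rationality and a fixed discount factor below one, the bound is polynomial in the horizon.

(iii) We show that the minimax regret of a contingent leader over finite reward classes has order $(\log|\mathcal F|)^{1/3}T^{2/3}$ (Theorem 7.1). Structural assumptions on the rewards are thus unnecessary for learning, but necessary for $\sqrt T$ regret.

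All results concern sample complexity. We make no claim of computational efficiency.

## 2 Related Works

**Learning Stackelberg Equilibria.** The closest work is CWY. Under their hypotheses they obtain $\sqrt T$ regret, with the exponential factors confined to a lower-order term. We drop both hypotheses on the rewards and measure the dynamics by coverability, but our dependence on rationality enters the leading term. Zhang (2026) obtains the minimax leading regret for a myopic follower in linear games. Wu et al. (2022) and Bergerault et al. (2026) learn from quantal responses in normal-form games. Bai et al. (2021) and Zhong et al. (2021) study exact best responses with observed or known follower rewards. Balcan et al. (2025) characterize learnability when contexts predict follower types.

**RL with General Function Approximation.** We use the coverability coefficient of Xie et al. (2023). Our algorithm is the Estimation-to-Decisions (E2D) method of Foster et al. (2021), in the explorative form of Chen, Mei and Bai (2022). Its analysis uses posterior-sampling decoupling in the manner of Russo and Van Roy (2016). What is new is the bound on the decision problem, Proposition 5.1. Chen, Jia, Rakhlin and Xie (2025) show that coverability suffices for learning from preferences between *realized* trajectories. Like them, we switch to a reference policy during an episode. Our lower bound shows that preferences expressed *before* the trajectory is realized behave differently.

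**Inverse RL and Elicitation.** Reading value differences from choice probabilities goes back to Hotz and Miller (1993). Invariance under potential shaping is due to Ng et al. (1999). See Cao et al. (2021) for identifiability and Schlaginhaufen and Kamgarpour (2026) for rates with linear rewards. Our first lower bound embeds the mechanism of Becker, DeGroot and Marschak (1964).

**Statistical Queries.** The SQ model and the hardness of parities in it are due to Kearns (1998). Our dimension is a variance form of those of Blum et al. (1994), Szörényi (2009) and Feldman (2017). The use of a policy's performance as a correlational query has an antecedent in Feldman's (2008) characterization of evolvability.

## 3 Preliminaries

**Notations.** We write $\operatorname{osc}g=\max g-\min g$ and $\operatorname{sig}(x)=1/(1+e^{-x})$. We set $D_{\rm H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $D_{\rm TV}^2\le D_{\rm H}^2\le{\rm KL}$. For two models $M$ and $M'$, the symbol $\Delta Z$ denotes the value of $Z$ under $M'$ minus its value under $M$.

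### 3.1 Markov Games with Commitment

The game has horizon $H$, a finite but arbitrarily large state space $\mathcal S$, and a known initial distribution. The leader's and follower's action sets $\mathcal A,\mathcal B$ have sizes $A$ and $B\ge2$. At step $h$, a finitely supported kernel $P_h(\cdot\mid s,a,b)$ draws the leader's reward $u_h\in[0,1]$ and the next state.

**Reward Classes.** To speak of one reward class across many games, let $\mathcal F$ be a class of utilities $f:\mathcal X\to[0,1]$ on a set of outcomes. A *lottery* is a finitely supported distribution on $\mathcal X$, and $f$ extends to lotteries by expectation. The game specifies known lotteries $x_h(s,a,b)$, and the follower's reward is
$$r_h(s,a,b)=f(x_h(s,a,b)).$$
Every class of reward functions has this form, with $\mathcal X=[H]\times\mathcal S\times\mathcal A\times\mathcal B$. By convention we adjoin to $\mathcal X$ two outcomes of known utilities $0$ and $1$. A game need not use them. A *model* is a pair $M=(P,f)$.

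**Commitments.** At step $h$, after $s_h$ is revealed, a commitment $\pi$ may draw a public signal from a finite set, with a law depending on the history. Let $o_h$ be the history up to and including this signal. The follower chooses $b_h$, and the leader plays $a_h\sim\pi_h(\cdot\mid o_h,b_h)$.

The commitment is *simultaneous* if $\pi_h$ never depends on $b_h$. It is *Markov* if it has no signals and depends on $o_h$ only through $s_h$. The policies of CWY are the Markov commitments.

**Quantal Response.** Fix a known rationality $\eta>0$ and discount $\gamma\in[0,1]$. Put
$$L=\sum_{k=0}^{H-1}\gamma^k,\qquad \kappa=e^{\eta L},\qquad \operatorname{lse}(Q)=\eta^{-1}\log\Big(B^{-1}\sum_be^{\eta Q(b)}\Big).$$
With $V_{H+1}=0$, the response $\nu$ to $\pi$ is defined by
$$Q_h(o_h,b)=\mathbb E[r_h+\gamma V_{h+1}(o_{h+1})\mid o_h,b_h=b],\qquad V_h(o_h)=\operatorname{lse}Q_h(o_h,\cdot),$$
$$\nu_h(b\mid o_h)=B^{-1}e^{\eta(Q_h(o_h,b)-V_h(o_h))}.$$
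For Markov commitments this is the response in CWY, since the factor $B^{-1}$ only shifts values by constants. We have $Q_h,V_h\in[0,L]$ and $\nu_h\ge1/(B\kappa)$.

Let $\mathbb P^{\pi,M}$ be the law of the observed episode, which consists of states, signals, actions and the leader's rewards. Let $d_h^{\pi,M}$ be the law of $s_h$, and let $J(\pi,M)=\mathbb E^{\pi,M}\sum_hu_h$.

### 3.2 Learning Protocol and Performance Metrics

A *problem* consists of the known data above, a finite class $\mathcal P$ of kernels, and a benchmark class $\Pi$ of commitments. The true model $M^*\in\mathcal P\times\mathcal F$ is unknown. Let $\pi_M$ maximize $J(\cdot,M)$ over $\Pi$. If the maximum is not attained, near-maximizers serve equally well below. Define
$${\rm SubOpt}(\pi,M)=J(\pi_M,M)-J(\pi,M).$$

The leader plays $T$ episodes with adaptively chosen commitments from a class $\Pi_{\rm ex}\supseteq\Pi$, and then outputs $\hat\pi\in\Pi$. We say that $T$ episodes *suffice* if she can ensure $\mathbb E\,{\rm SubOpt}(\hat\pi,M^*)\le\epsilon$ for every $M^*$. She is a *contingent*, *Markov contingent* or *simultaneous* leader when $\Pi_{\rm ex}$ consists of all commitments, all Markov commitments or all simultaneous commitments, respectively.

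Let $c_h^P(s)$ be the largest probability of $s_h=s$ under any joint policy of the two players. The *coverability* is
$$C=\max_{P\in\mathcal P,\;h}\ \sum_sc_h^P(s).$$
It is at most $|\mathcal S|$, and at most the feature dimension in a linear Markov game. It does not involve $\mathcal F$.

### 3.3 Two Measures of a Reward Class

**Definition 3.1 (Metric Entropy).** ${\rm Ent}(\mathcal F,\xi)$ is the supremum, over lotteries $\mu$, of the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise $L^2(\mu)$ distances exceed $\xi$.

This quantity governs supervised regression (Alon et al., 1997; Mendelson and Vershynin, 2003). It is at most $\log|\mathcal F|$.

**Definition 3.2 (SQ Dimension).** A *comparison* is a pair $z=(z^+,z^-)$ of lotteries, and we write $f(z)=f(z^+)-f(z^-)$. For finitely supported distributions $\mu$ on comparisons and $\rho$ on $\mathcal F$, let
$$\mathsf V(\mu,\rho)=\mathbb E_{z\sim\mu}\operatorname{Var}_{f\sim\rho}f(z),\qquad \mathsf W(\mu,\rho)=\max_{0\le\varphi\le1}\operatorname{Var}_{f\sim\rho}\big(\mathbb E_{z\sim\mu}[\varphi(z)f(z)]\big).$$
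Then ${\rm SQ}(\mathcal F,\zeta)$ is the least $N\ge1$ such that $\mathsf V\le N\mathsf W+\zeta^2$ for all $\mu$ and $\rho$. It is infinite if there is no such $N$.

Here $\mathsf V$ is the uncertainty about a typical comparison, and $\mathsf W$ is the most uncertainty that one weighted average can expose.

## 4 Error Decomposition for QSE without Identifiability

### 4.1 A Simulation Lemma up to Potentials

Fix models $M=(P,f)$ and $M'=(P',f')$, and let
$$E_h^P(s)=\max_{a,b}D_{\rm TV}\big(P_h(\cdot\mid s,a,b),P'_h(\cdot\mid s,a,b)\big).$$
The first lemma addresses difficulty (a). Reward errors matter only up to a potential, and they add up over the horizon without compounding.

**Lemma 4.1 (Simulation).** Let $\pi$ be any commitment. Let $\Phi_h(o_h)$ satisfy $|\Phi_h|\le L$ and $\Phi_{H+1}=0$, and put
$$e_h(o_h,b)=\mathbb E^{\pi,M}[\Delta r_h+\gamma\Phi_{h+1}\mid o_h,b_h=b]-\Phi_h(o_h).$$
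Then
$$D_{\rm TV}(\mathbb P^{\pi,M},\mathbb P^{\pi,M'})\le\sum_h\mathbb E^{\pi,M}\Big[E_h^P+2\eta L\kappa^2\big(|e_h|+LE_h^P\big)\Big].$$

*Proof.* Given in Appendix A.1. ∎

To choose the potential, fix a default leader action $a^\circ$. With $v_{H+1}=0$, define
$$q_h(s,a,b)=r_h(s,a,b)+\gamma\,P_h[v_{h+1}(\cdot,a^\circ)](s,a,b),$$
$$v_h(s,a)=\operatorname{lse}q_h(s,a,\cdot),\qquad g_h(s,a)=v_h(s,a)-v_h(s,a^\circ).$$
Thus $q_h$ and $v_h$ are the follower's values when the leader plays $a$ now and $a^\circ$ afterwards. Let
$$E_h^B(s)=\max_a\operatorname{osc}\Delta q_h(s,a,\cdot),\qquad E_h^A(s)=\max_a|\Delta g_h(s,a)|.$$
These are the errors in his preferences over *his own* actions and over *her* actions. Neither depends on a commitment.

**Lemma 4.2 (Performance Difference).** Let $\mathcal E_h=(1+\eta L)E_h^P+\eta E_h^B+\eta\,\iota_hE_h^A$. Then
$$|J(\pi,M')-J(\pi,M)|\le4HL\kappa^2\sum_h\mathbb E^{\pi,M}\mathcal E_h(s_h).$$
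This holds for every $\pi$ with $\iota_h=1$, and for every simultaneous $\pi$ with $\iota_h=\gamma\mathbf 1\{h\ge2\}$.

*Proof.* Given in Appendix A.2. ∎

### 4.2 Experimenting without Deterring the Follower

A *plan* $\sigma$ from step $h$ is a commitment for steps $h,\dots,H$ that ignores the history before $s_h$. Let $D^\sigma(s)$ be the Hellinger distance between the laws of the rest of the episode under $M$ and $M'$, when $\sigma$ is started at $s_h=s$.

The commitment $\pi\triangleright\sigma$ follows $\pi$ until $s_h$ is revealed. It then tosses a public coin and switches to $\sigma$ with probability $p$, continuing with $\pi$ otherwise. This addresses difficulty (b).

**Lemma 4.3 (Interruption).**
$$\mathbb E_{s\sim d_h^{\pi,M}}D^\sigma(s)^2\le\frac{4e^{2\eta pL^2}}{p}\,D_{\rm H}^2\big(\mathbb P^{\pi\triangleright\sigma,M},\mathbb P^{\pi\triangleright\sigma,M'}\big).$$

*Proof.* Given in Appendix A.3. ∎

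For contingent and simultaneous leaders we take $p=1/(1+2\eta L^2)$ and $\Lambda=e(1+2\eta L^2)$. For a Markov contingent leader we take $p=1$, which needs no coin or memory, and $\Lambda=e^{2\eta L^2}$. In each case the factor in Lemma 4.3 is at most $4\Lambda$.

## 5 Online Learning with an Arbitrary Reward Class

Put
$$K=500\,H^2L(1+\eta L^2)\,AB\,\kappa^{5/2}\sqrt{\Lambda C}.$$
The main step shows that if no experiment tells two plausible models apart, then the optimal commitment for one is good for the other.

**Proposition 5.1 (Disagreement Controls Suboptimality).** Let $M,M'$ be independent draws from a finitely supported distribution $\rho$ on $\mathcal P\times\mathcal F$, and let
$$\theta=\sup_{\pi\in\Pi_{\rm ex}}\mathbb E\,D_{\rm H}^2(\mathbb P^{\pi,M},\mathbb P^{\pi,M'}).$$
For every $\zeta>0$,
$$\mathbb E\,{\rm SubOpt}(\pi_{M'},M)\le K\big(\sqrt{N\theta}+\zeta\big).$$
Here $N=1$ for a contingent or Markov contingent leader. For a simultaneous leader, $N=1$ if $\gamma=0$, and otherwise $N={\rm SQ}(\mathcal F,\zeta)$, assumed finite.

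*Proof.* Given in Appendices B.1 and B.2. ∎

**Algorithm 1 (E2D for the QSE).** Given $\epsilon$, take $N$ from Proposition 5.1 with $\zeta=\epsilon/(4K)$. Set $\lambda=4K^2N/\epsilon$ and $\xi=\epsilon^2/(K^4N)$.

1. For each $P\in\mathcal P$, let $\mu_P$ be the lottery proportional to $\sum_{h,s,a,b}c_h^P(s)\,x_h(s,a,b)$. Let $\mathcal F_P$ be a maximal subset of $\mathcal F$ with pairwise $L^2(\mu_P)$ distances above $\xi$. Put $\mathcal M=\{(P,f):P\in\mathcal P,\ f\in\mathcal F_P\}$.
2. For $t=1,\dots,T$, let $\rho_t$ be the posterior on $\mathcal M$ from the uniform prior, and let $\hat{\mathbb P}_t^\pi=\sum_M\rho_t(M)\mathbb P^{\pi,M}$. Find distributions $\mathsf p_t$ on $\Pi_{\rm ex}$ and $\mathsf q_t$ on $\Pi$ such that, for all $M\in\mathcal M$,
$$\mathbb E_{\pi\sim\mathsf q_t}{\rm SubOpt}(\pi,M)-\lambda\,\mathbb E_{\pi\sim\mathsf p_t}D_{\rm H}^2(\mathbb P^{\pi,M},\hat{\mathbb P}_t^\pi)\le\epsilon/2.\tag{1}$$
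Announce $\pi^t\sim\mathsf p_t$ and observe one episode.
3. Output $\hat\pi\sim T^{-1}\sum_t\mathsf q_t$.

**Theorem 5.2 (Sample Complexity of E2D).** Condition (1) can always be met. The output satisfies $\mathbb E\,{\rm SubOpt}(\hat\pi,M^*)\le\epsilon$ for every positive integer
$$T\ge\frac{32K^2N}{\epsilon^2}\Big(\log|\mathcal P|+{\rm Ent}\Big(\mathcal F,\frac{\epsilon^2}{K^4N}\Big)\Big).$$

*Proof.* Given in Appendix B.3. ∎

A contingent leader therefore needs $O(K^2\epsilon^{-2}\log(|\mathcal P||\mathcal F|))$ episodes for any finite class. For fixed $\eta$ and $\gamma<1$, the quantities $L$, $\kappa$ and $\Lambda$ are bounded independently of $H$. Then $K^2=O(H^4A^2B^2C)$, even with Markov commitments only. The bound of CWY contains the factor $\big(\sum_{k<H}(\gamma e^{2\eta B_A})^k\big)^2$ with $B_A\ge L$, which is exponential in $H$ whenever $\gamma\kappa^2>1$.

## 6 Lower Bounds and the Characterization

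Call a problem *elementary* if $H=A=B=2$, $C\le2$, $\eta=1$, the kernel is known, and $\Pi$ is the class of Markov simultaneous commitments.

**Theorem 6.1 (Necessity).** Fix any $\mathcal F$, any $\gamma\in(0,1]$ and any $\epsilon>0$. Suppose $T$ episodes suffice in every elementary problem with discount $\gamma$.

(i) For each of the three leaders, ${\rm Ent}(\mathcal F,40\sqrt{\epsilon/\gamma})\le2T+1$.

(ii) For a simultaneous leader, also ${\rm SQ}(\mathcal F,20\sqrt{\epsilon/\gamma})\le\max\{1,T\}$.

*Proof.* Given in Appendix C.1. ∎

Call a family $(\mathcal F_n)_{n\ge1}$ *polynomially learnable* if, in every problem, a number of episodes bounded by one fixed polynomial in $n,1/\epsilon,H,A,B,C,\kappa,\log|\mathcal P|$ suffices.

**Theorem 6.2 (Characterization of Learnability).**

(i) $(\mathcal F_n)$ is polynomially learnable by a contingent leader if and only if ${\rm Ent}(\mathcal F_n,\zeta)\le{\rm poly}(n,1/\zeta)$.

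(ii) $(\mathcal F_n)$ is polynomially learnable by a simultaneous leader if and only if both ${\rm Ent}(\mathcal F_n,\zeta)$ and ${\rm SQ}(\mathcal F_n,\zeta)$ are at most ${\rm poly}(n,1/\zeta)$.

Part (i) also holds for a Markov contingent leader, with $\kappa^L$ in place of $\kappa$ in the definition.

*Proof.* Since $L\le H$ and $\eta\le\log\kappa$, the constant $K$ is polynomial in the listed parameters. Under the stated conditions, so are $N$ and the entropy in Theorem 5.2. Conversely, apply Theorem 6.1 with $\gamma=1$ and $\epsilon=(\zeta/40)^2$. All parameters of an elementary problem are absolute constants. ∎

The necessity of these conditions therefore does not depend on how the sample size is allowed to grow with the parameters of the game.

**Corollary 6.3 (Examples).** Let $n\ge2$ and $\gamma>0$.

(i) *Parities.* Let $f_w(x)=\langle w,x\rangle\bmod2$ for $w,x\in\{0,1\}^n$. The entropy is at most $n$. Yet in some elementary problem a simultaneous leader needs $(2^n-1)/2$ episodes at accuracy $\epsilon=\gamma/3200$.

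(ii) *One neuron.* Let $f_w(x,k)=(\langle w,x\rangle-k)_+/n$ for $w,x\in[0,1]^n$ and $k\in[0,n]$. The entropy at scale $\xi$ is at most $n\log(1+1/\xi)$. Yet in some elementary problem a simultaneous leader needs $(2^n-1)/2$ episodes at accuracy $\epsilon=\gamma/(12800n^4)$.

(iii) *Linear classes.* Classes contained in an $n$-dimensional linear space are polynomially learnable by both leaders.

*Proof.* Given in Appendix C.2. ∎

By Theorem 5.2, the classes in (i) and (ii) are polynomially learnable if the leader is contingent or the follower is myopic.

## 7 Extension to Regret

Let ${\rm Reg}(T)=\mathbb E\sum_{t\le T}{\rm SubOpt}(\pi^t,M^*)$. Menus are informative, but they can cost the leader something. As in partial monitoring (Cesa-Bianchi et al., 2006), this leads to the exponent $2/3$.

**Theorem 7.1 (Minimax Regret).**

(i) If $2\le|\mathcal P||\mathcal F|<\infty$, a contingent or Markov contingent leader can ensure
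$${\rm Reg}(T)=O\Big(\big(HK^2\log(|\mathcal P||\mathcal F|)\big)^{1/3}\,T^{2/3}\Big).$$

(ii) There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ and $n\le T\le2^{n/4}$, and let $\mathcal F$ be the $2^n$ parities. There is a problem with a known kernel, $H=A=B=C=2$, $\eta=8$, $\gamma=1$ and the Markov benchmark, in which every leader has ${\rm Reg}(T)\ge c\,n^{1/3}T^{2/3}$ for some $f\in\mathcal F$.

*Proof.* Given in Appendix D. ∎

## 8 Conclusion

With contingent commitments, the condition for learning to lead a farsighted follower is the same as for supervised learning of his utility. With simultaneous moves, a statistical query condition is required as well.

One case remains open. Our simultaneous learner uses memory and public coins while exploring, although its output can be Markov. The lower bounds also apply to a simultaneous leader who must explore with Markov commitments, but we do not know whether the two conditions suffice for her.

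## Appendix A: Proofs for the Error Decomposition

We use four standard facts. The first two follow from the triangle inequality, the third from coupling, and the fourth from $\operatorname{sig}'\le1/4$.

- **(F1)** For two laws $p,q$ of a pair $(X,Y)$, we have $\mathbb E_{X\sim p}D_{\rm H}^2(p_{Y|X},q_{Y|X})\le4D_{\rm H}^2(p,q)$ and $\mathbb E_{X\sim p}D_{\rm TV}(p_{Y|X},q_{Y|X})\le2D_{\rm TV}(p,q)$.
- **(F2)** $\|g\|_{L^2(p)}\le\|g\|_{L^2(q)}+\|g\|_\infty D_{\rm H}(p,q)$.
- **(F3)** The total variation distance between two sequential processes is at most the sum of their one-step distances, averaged under the first process.
- **(F4)** Two Bernoulli laws whose log-odds differ by $x$ have KL divergence at most $x^2/8$.

### A.1 Proof of Lemma 4.1

Put $X_h=\eta(\Delta Q_h-\Phi_h)$ and $Y_h=\eta(\Delta V_h-\Phi_h)$. Both are at most $2\eta L$. The definition of the response gives
$$e^{Y_h}=\sum_b\nu_h(b)e^{X_h(b)},\qquad \nu'_h/\nu_h=e^{X_h-Y_h}.\tag{2}$$
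Subtracting the two Bellman equations and using $V'_{h+1}\in[0,L]$ gives
$$\big|X_h(o_h,b)-\gamma\,\mathbb E^{\pi,M}[Y_{h+1}\mid o_h,b]\big|\le\eta\big(|e_h|+LE_h^P\big).\tag{3}$$

Let $\psi(x)=\max\{e^x-1,-x\}$. This function is convex, satisfies $\psi(0)=0$ and $\psi(x)\ge|x|$, and is $\kappa^2$-Lipschitz on $(-\infty,2\eta L]$. Moreover, $\psi(\log y)=\max\{y-1,-\log y\}$ is convex in $y$. Jensen's inequality therefore applies both to the follower's soft maximum and to the transition:
$$\psi(Y_h)\le\sum_b\nu_h(b)\psi(X_h(b)),\qquad \psi\big(\gamma\,\mathbb E[Y_{h+1}\mid o_h,b]\big)\le\gamma\,\mathbb E[\psi(Y_{h+1})\mid o_h,b].$$

Let $m_h=\mathbb E^{\pi,M}\psi(X_h)$ and $m_{H+1}=0$. By (3) and these two inequalities,
$$m_h\le\eta\kappa^2\,\mathbb E^{\pi,M}[|e_h|+LE_h^P]+\gamma m_{h+1}.$$
Hence $\sum_hm_h\le\eta L\kappa^2\sum_h\mathbb E^{\pi,M}[|e_h|+LE_h^P]$. Finally, by (2),
$$D_{\rm TV}(\nu_h,\nu'_h)=\sum_b\nu_h\,(1-e^{X_h-Y_h})_+\le\sum_b\nu_h\,|X_h-Y_h|\le2\sum_b\nu_h\,\psi(X_h).$$
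Apply (F3). ∎

### A.2 Proof of Lemma 4.2

Write $R_h=\Delta r_h+\gamma P_h[\Delta v_{h+1}(\cdot,a^\circ)]$. Then $|R_h-\Delta q_h|\le LE_h^P$. Also, $\Delta v_h(s,a)$ lies between the minimum and the maximum of $\Delta q_h(s,a,\cdot)$. Therefore
$$|R_h(s,a,b)-\Delta v_h(s,a)|\le LE_h^P(s)+E_h^B(s).\tag{4}$$

For a general commitment take $\Phi_h=\Delta v_h(s_h,a^\circ)$. Then $e_h$ is an average over $a$ of $R_h(s,a,b)-\Delta v_h(s,a)+\Delta g_h(s,a)$. So $|e_h|\le LE_h^P+E_h^B+E_h^A$.

For a simultaneous commitment take $\Phi_h=\sum_a\pi_h(a\mid o_h)\Delta v_h(s_h,a)$. Then
$$e_h=\sum_a\pi_h(a\mid o_h)\big[R_h(s_h,a,b)-\Delta v_h(s_h,a)\big]+\gamma\,\mathbb E\Big[\sum_a\pi_{h+1}(a\mid o_{h+1})\Delta g_{h+1}(s_{h+1},a)\Bigm|o_h,b\Big],$$
where the last term vanishes for $h=H$.

In both cases (4) gives $\sum_h\mathbb E|e_h|\le\sum_h\mathbb E[LE_h^P+E_h^B+\iota_hE_h^A]$. Conclude with Lemma 4.1, using $|\Delta J|\le HD_{\rm TV}$ and $1+4\eta L^2\kappa^2\le4L\kappa^2(1+\eta L)$. ∎

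### A.3 Proof of Lemma 4.3

Work in $M$. Replacing $\pi$ by $\pi\triangleright\sigma$ changes the follower's expected value at step $h$, before the coin is tossed, by at most $pL$. Since $\operatorname{lse}$ is 1-Lipschitz in the supremum norm, $Q_l$ and $V_l$ change by at most $\gamma^{h-l}pL$ for $l<h$. So $\log\nu_l$ changes by at most $2\eta\gamma^{h-l}pL$.

Summing over $l<h$, the probability of reaching $s$ and switching is at least $pe^{-2\eta pL^2}d_h^{\pi,M}(s)$. Given this event, the rest of the episode is generated by $\sigma$ from $s$, in either model. Apply (F1). ∎

## Appendix B: Proofs for the Upper Bounds

### B.1 Proof of Proposition 5.1: Contingent Leader or Myopic Follower

For $\pi\in\Pi$ and a function $Z(s;M,M')$, write
$$\|Z\|_h^2=\mathbb E_{M,M'}\,\mathbb E_{s\sim d_h^{\pi,M}}Z^2.$$

**Step 1. Decoupling.** Since $M$ and $M'$ have the same law,
$$\mathbb E\,{\rm SubOpt}(\pi_{M'},M)=\mathbb E[J(\pi_{M'},M')-J(\pi_{M'},M)].$$
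Fix $M$ and $h$. Write $d^{M'}=d_h^{\pi_{M'},M}$ and $\tilde d=\mathbb E_{M'}d^{M'}$. By Cauchy–Schwarz, with sums over the support of $\tilde d$,
$$\mathbb E_{M'}\sum_sd^{M'}(s)\mathcal E_h(s)\le\Big(\sum_s\frac{\mathbb E_{M'}d^{M'}(s)^2}{\tilde d(s)}\Big)^{1/2}\Big(\mathbb E_{M'}\sum_s\tilde d(s)\mathcal E_h(s)^2\Big)^{1/2}.$$
The first factor is at most $\sqrt C$, because $d^{M'}\le c_h^P$. In the second, $\tilde d$ is generated by a random commitment independent of $(M,M')$. Averaging over $M$ and using Lemma 4.2 gives
$$\mathbb E\,{\rm SubOpt}(\pi_{M'},M)\le4H^2L\kappa^2\sqrt C\,\sup_{\pi\in\Pi,\,h}\|\mathcal E_h\|_h.\tag{5}$$
From now on $\pi$ is fixed, and $\delta=\sqrt{32AB\kappa\Lambda\theta}$. Note that $\sqrt\theta\le\sqrt{\Lambda\theta}\le\delta/8$.

**Step 2. What one plan reveals.** Let $\sigma$ be a plan from step $h$ with $\pi\triangleright\sigma\in\Pi_{\rm ex}$. Lemma 4.3 gives
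$$\|D^\sigma\|_h\le2\sqrt{\Lambda\theta}\le\delta/4.\tag{6}$$
Suppose $\sigma$ draws no signal at its first step, and let $Q^\sigma(s,\cdot)$ be the follower's action values there. Use $|\sqrt x-\sqrt y|\ge\frac12\sqrt{\min(x,y)}\,|\log(x/y)|$ and $\nu,\nu'\ge1/(B\kappa)$ to get
$$D^\sigma(s)^2\ge\frac1{4B\kappa}\sum_b\log^2\frac{\nu'(b)}{\nu(b)}\ge\frac{\eta^2}{8B\kappa}\big(\operatorname{osc}\Delta Q^\sigma(s,\cdot)\big)^2.$$
Hence
$$\eta\,\|\operatorname{osc}\Delta Q^\sigma\|_h\le\delta/\sqrt A.\tag{7}$$

**Step 3. Transitions and the follower's own actions.** Let $\sigma_a$ play $a$ at step $h$ and $a^\circ$ afterwards. This plan is Markov and simultaneous, and $Q^{\sigma_a}=q_h(\cdot,a,\cdot)$. The marginal law of $(b_h,u_h,s_{h+1})$ gives
$$D^{\sigma_a}(s)^2\ge\sum_b\sqrt{\nu(b)\nu'(b)}\;D_{\rm H}^2\big(P_h(\cdot\mid s,a,b),P'_h(\cdot\mid s,a,b)\big).$$
So $E_h^P(s)^2\le B\kappa\sum_aD^{\sigma_a}(s)^2$. Bounding a maximum of squares by their sum, (6) and (7) yield
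$$\|E_h^P\|_h\le\delta,\qquad\eta\|E_h^B\|_h\le\delta.\tag{8}$$
For a simultaneous leader with $\gamma=0$ we have $\iota_h=0$, so (5) and (8) finish the proof.

**Step 4. Menus.** Fix two follower actions $b^\circ\ne b$. Let the Markov plan $\sigma'_a$ answer $b^\circ$ with $a$ at step $h$, answer every other action with $a^\circ$, and play $a^\circ$ afterwards. Then
$$|\Delta q_h(s,a,b^\circ)-\Delta q_h(s,a^\circ,b)|\le\operatorname{osc}\Delta Q^{\sigma'_a}(s,\cdot).$$
The two terms on the left are within $E_h^B(s)$ of $\Delta v_h(s,a)$ and $\Delta v_h(s,a^\circ)$, respectively. Therefore
$$E_h^A\le2E_h^B+\max_a\operatorname{osc}\Delta Q^{\sigma'_a}.$$
By (7) and (8), $\eta\|E_h^A\|_h\le3\delta$. So $\|\mathcal E_h\|_h\le(5+\eta L)\delta$, and (5) is at most $K\sqrt\theta$. ∎

### B.2 Proof of Proposition 5.1: Simultaneous Leader

Steps 1–3 remain valid, but menus are unavailable. Fix $h\ge2$ and $a$, and write $g=g_h(\cdot,a)$. We prove that
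$$\eta\gamma\|\Delta g\|_h\le16\sqrt{BN}\,(1+\eta L^2)\,\delta+2\eta L\zeta.\tag{9}$$

**Step 5. Posing a statistical query.** Fix $\varphi:\mathcal S\to[0,1]$. For each pair $(a',b')$, define a simultaneous plan $\sigma$ from step $h-1$ as follows. Play $a'$. If $b_{h-1}=b'$, then at step $h$ publicly select $a$ with probability $\varphi(s_h)$. In all other cases, and at all later steps, play $a^\circ$. Then
$$Q^\sigma(s,b)=q_{h-1}(s,a',b)+\gamma\mathbf 1\{b=b'\}\,P_{h-1}[\varphi g](s,a',b').$$
It follows that $\gamma\,|\Delta(P_{h-1}[\varphi g])(s,a',b')|\le\operatorname{osc}\Delta Q^\sigma+E_{h-1}^B$. Since $|g|\le L$, replacing $\Delta(P_{h-1}[\varphi g])$ by $P_{h-1}[\varphi\,\Delta g]$ costs at most $2LE_{h-1}^P$.

The distribution $d_h^{\pi,M}$ is a mixture of the next-state laws $P_{h-1}(\cdot\mid s,a',b')$ with $s\sim d_{h-1}^{\pi,M}$. Take the maximum over the $AB$ pairs, and use (7) and (8) at step $h-1$:
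$$\eta\gamma\Big(\mathbb E_{M,M'}\langle d_h^{\pi,M},\varphi\,\Delta g\rangle^2\Big)^{1/2}\le(\sqrt B+1+2\eta L)\delta\le2\sqrt B(1+\eta L)\delta.\tag{10}$$

**Step 6. Linearizing in the utility.** Draw a third independent model $\bar M\sim\rho$, and mark its quantities with bars. Put $\bar d=d_h^{\pi,\bar M}$ and $L_h=\sum_{l=h}^H\gamma^{l-h}$. Let $\bar{\mathbb E}$ denote expectation in $\bar M$ when $\sigma_a$ is started at $s$, and define the lottery
$$z_{s,a}=L_h^{-1}\,\bar{\mathbb E}\sum_{l\ge h}\gamma^{l-h}x_l(s_l,a_l,b_l).$$
Under $\sigma_a$ we have the identities
$$V_l-\bar V_l=\langle\bar\nu_l,Q_l-\bar Q_l\rangle+\eta^{-1}{\rm KL}(\bar\nu_l\|\nu_l),$$
$$Q_l-\bar Q_l=(r_l-\bar r_l)+\gamma(P_l-\bar P_l)V_{l+1}+\gamma\bar P_l(V_{l+1}-\bar V_{l+1}).$$
Unrolling them gives
$$v_h(s,a)-\bar v_h(s,a)-L_h(f-\bar f)(z_{s,a})=\bar{\mathbb E}\sum_{l\ge h}\gamma^{l-h}\Big[\eta^{-1}{\rm KL}(\bar\nu_l\|\nu_l)+\gamma(P_l-\bar P_l)V_{l+1}\Big].$$
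Adding the reverse divergence shows that
$$\eta^{-1}{\rm KL}(\bar\nu_l\|\nu_l)\le\langle\bar\nu_l-\nu_l,\bar Q_l-Q_l\rangle\le2L\,D_{\rm TV}(\bar\nu_l,\nu_l).$$
Also $|(P_l-\bar P_l)V_{l+1}|\le L\,D_{\rm TV}(\bar P_l,P_l)$. By (F1), the unrolled sum is at most $6L^2D^{\sigma_a}(s)$ in absolute value, where the distance is now between $\bar M$ and $M$.

Let $z_s$ be the comparison $(z_{s,a},z_{s,a^\circ})$. It depends on $\bar M$ but not on $M$ or $M'$. Write $\|Z\|_*^2=\mathbb E_{\bar M,M,M'}\mathbb E_{s\sim\bar d}Z^2$. Apply the last bound to $a$ and $a^\circ$, and to $M$ and $M'$. The terms involving only $\bar M$ cancel. Using (6) for the pairs $(\bar M,M)$ and $(\bar M,M')$, we obtain
$$\|\Delta g(s)-L_h\Delta f(z_s)\|_*\le4\cdot6L^2\cdot\delta/4=6L^2\delta.\tag{11}$$

**Step 7. Applying the SQ dimension.** For each $\bar M$, apply Definition 3.2 to the law of $z_s$ under $s\sim\bar d$ and the law of $f$ under $\rho$. This gives a function $\varphi:\mathcal S\to[0,1]$ that depends only on $\bar M$. The mean squared difference of two independent copies is twice the variance, so
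$$\|L_h\Delta f(z_s)\|_*\le\sqrt N\,\big\|\langle\bar d,\varphi\,L_h\Delta f(z_\cdot)\rangle\big\|_*+\sqrt2L\zeta.\tag{12}$$

We have $|\Delta g|\le2L$. Since $\pi\in\Pi_{\rm ex}$, we also have $\mathbb E\,D_{\rm H}^2(\bar d,d_h^{\pi,M})\le\theta$. By (11),
$$\big\|\langle\bar d,\varphi\,L_h\Delta f(z_\cdot)\rangle\big\|_*\le\big\|\langle d_h^{\pi,M},\varphi\,\Delta g\rangle\big\|_*+4L\sqrt\theta+6L^2\delta.$$
By (F2) and (11),
$$\|\Delta g\|_h\le\|\Delta g\|_*+2L\sqrt\theta\le\|L_h\Delta f(z_s)\|_*+7L^2\delta.$$
The function $\varphi$ is independent of $(M,M')$, so (10) applies for each $\bar M$. Combining these bounds with (12) gives
$$\eta\gamma\|\Delta g\|_h\le\sqrt N\big(2\sqrt B(1+\eta L)+7\eta L^2\big)\delta+7\eta L^2\delta+\sqrt2\eta L\zeta,$$
which implies (9).

Taking the maximum over $a$ costs a factor $\sqrt A$. With (8) we obtain
$$\|\mathcal E_h\|_h\le18\sqrt{ABN}\,(1+\eta L^2)\,\delta+2\sqrt A\,\eta L\zeta.$$
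Insert this into (5) and use $72\sqrt{32}<500$. ∎

### B.3 Proof of Theorem 5.2

**Step 1. Feasibility.** Let $\rho$ be a distribution on $\mathcal M$, with $\theta$ as in Proposition 5.1. The Hellinger distance is a Euclidean distance, so for each $\pi$,
$$\mathbb E_{M\sim\rho}D_{\rm H}^2(\mathbb P^{\pi,M},\hat{\mathbb P}_t^\pi)\ge\tfrac12\,\mathbb E_{M,M'\sim\rho}D_{\rm H}^2(\mathbb P^{\pi,M},\mathbb P^{\pi,M'}).$$
Take $\mathsf q$ to be the law of $\pi_{M'}$. The infimum over $\mathsf p$ of the $\rho$-average of the left side of (1) is then at most
$$K\sqrt{N\theta}+K\zeta-\frac{\lambda\theta}2\le\frac{K^2N}{2\lambda}+K\zeta=\frac{3\epsilon}8.$$
As $\mathsf p$ and $\mathsf q$ range over finitely supported distributions, the left sides of (1) form a convex subset of $\mathbb R^{\mathcal M}$. Since $\mathcal M$ is finite, the minimax theorem gives a pair satisfying (1).

**Step 2. Approximation.** Let $M^*=(P,f)$. By maximality, some $M^\dagger=(P,f^\dagger)\in\mathcal M$ has $\|f-f^\dagger\|_{L^2(\mu_P)}\le\xi$. The normalizing constant of $\mu_P$ is at most $HABC$. Hence every joint policy satisfies $\mathbb E\sum_h|r_h-r_h^\dagger|\le HABC\xi$.

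Let $G_h(s)$ be the maximum over joint policies of $\mathbb E[\sum_{l\ge h}|r_l-r_l^\dagger|\mid s_h=s]$. For any commitment, backward induction shows that $|Q_h-Q_h^\dagger|$ and $|V_h-V_h^\dagger|$ are at most $G_h(s_h)$. Switching to the maximizing policy at step $h$ shows that $\mathbb E\,G_h(s_h)\le HABC\xi$. Thus, for every $\pi$,
$${\rm KL}(\mathbb P^{\pi,M^*}\|\mathbb P^{\pi,M^\dagger})\le2\eta H^2ABC\xi\le\omega:=\frac{\epsilon^2}{128K^2N}.$$

**Step 3. Estimation.** The product of the predictive probabilities is the uniform mixture of the likelihoods. It is therefore at least $1/|\mathcal M|$ times the likelihood of $M^\dagger$. Taking logarithms and expectations gives
$$\mathbb E\sum_t{\rm KL}(\mathbb P^{\pi^t,M^*}\|\hat{\mathbb P}_t^{\pi^t})\le\log|\mathcal M|+T\omega.$$
By the triangle inequality,
$$\mathbb E\sum_tD_{\rm H}^2(\mathbb P^{\pi^t,M^\dagger},\hat{\mathbb P}_t^{\pi^t})\le2\log|\mathcal M|+4T\omega.$$
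Average (1) over $t$ at $M=M^\dagger$, and use $\log|\mathcal M|\le\log|\mathcal P|+{\rm Ent}(\mathcal F,\xi)$:
$$\mathbb E\,{\rm SubOpt}(\hat\pi,M^\dagger)\le\frac\epsilon2+\frac{2\lambda\log|\mathcal M|}T+4\lambda\omega\le\frac{7\epsilon}8.$$
Passing from $M^\dagger$ to $M^*$ costs at most $2H\sqrt\omega\le\epsilon/8$. ∎

## Appendix C: Proofs for the Lower Bounds

### C.1 Proof of Theorem 6.1

**Step 1. The game.** Fix a finitely supported distribution $\mu$ on comparisons and an integer $m$ with $m^{-2}\le4\epsilon/\gamma$. Let $\mathcal A=\mathcal B=\{0,1\}$.

At step 1 the follower enters ($b_1=1$) or stays out, and receives $0$. The leader's total reward is $b_1$. After entry the state is $(z,t)$, where $z\sim\mu$ and $t$ is independent and uniform on $\{(j-\frac12)/m:j\in[m]\}$. Whatever $b_2$ is, the follower then receives
$$\tfrac12f(z^+)+\tfrac12(1-t)\quad\text{if }a_2=1,\qquad\tfrac12f(z^-)+\tfrac12t\quad\text{if }a_2=0.$$
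Both are utilities of known lotteries. Their difference is $F(z)-t$, where $F(z)=(1+f(z))/2$. If he stays out, he moves to a state that gives him the average of the second lottery over $(z,t)$. This problem is elementary.

**Step 2. A good commitment estimates $f$.** Condition on the first public signal. Given entry, let $\pi_b$ be the (possibly random) probability that the leader answers $b_2=b$ with $a_2=1$. The law of $(z,t,\pi_0,\pi_1)$ does not depend on $f$. The leader's value is $\operatorname{sig}(\gamma\ell)$, where
$$\ell=\mathbb E\log\Big(\tfrac12\sum_be^{\pi_b(F(z)-t)}\Big)\le\ell^*:=\mathbb E(F(z)-t)_+.$$
A Markov simultaneous commitment attains $\ell^*$.

Let $\Gamma_b=(F-t)_+-\pi_b(F-t)\in[0,1]$ and $\bar\pi=(\pi_0+\pi_1)/2$. Using $-\log y\ge1-y$, and $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\ell^*-\ell=-\mathbb E\log\Big(\tfrac12\sum_be^{-\Gamma_b}\Big)\ge\tfrac12\,\mathbb E\big[(F-t)_+-\bar\pi(F-t)\big].$$

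Put $\varphi(z)=\mathbb E[\bar\pi\mid z]$. A function from $[0,1]$ to $[0,1]$ with integral $\varphi$ has first moment at least $\varphi^2/2$. Applying this to the step function with values $\mathbb E[\bar\pi\mid z,t]$ gives
$$\mathbb E[\bar\pi(F-t)\mid z]\le\tfrac12F^2-\tfrac12(F-\varphi)^2.$$
Selecting the $j$ smallest values of $t$, with $j/m$ nearest to $F$, gives
$$\mathbb E[(F-t)_+\mid z]\ge\tfrac12F^2-\tfrac1{8m^2}.$$
Hence $\|2\varphi-1-f\|_{L^2(\mu)}^2\le16(\ell^*-\ell)+m^{-2}$.

Since $\operatorname{sig}'\ge1/6$ on $[-1,1]$, the suboptimality is at least $\gamma(\ell^*-\ell)/6$. Let $\hat f$ be the average of $2\varphi-1$ over the first signal of the output commitment. By convexity, a successful learner satisfies
$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le100\epsilon/\gamma=:\epsilon_0^2\qquad\text{for all }f\in\mathcal F.\tag{13}$$

**Step 3. Entropy.** Take $k$ functions in $\mathcal F$ whose pairwise $L^2$ distances under some lottery exceed $4\epsilon_0$. Let $\mu$ compare an outcome drawn from this lottery with the outcome of utility $0$. By (13) and Markov's inequality, $\hat f$ is within $2\epsilon_0$ of the true function with probability at least $3/4$.

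Fix the random seeds of the learner, of nature and of the commitments. Then $\hat f$ is determined by the follower's $2T$ binary actions, so it has at most $4^T$ possible values. Each is within $2\epsilon_0$ of at most one of the $k$ functions. Thus $3k/4\le4^T$, which proves (i).

**Step 4. SQ dimension.** Fix $\mu$ and $\rho$, and let $\bar f=\mathbb E_\rho f$. A simultaneous leader has $\pi_0=\pi_1$, so $b_2$ is uniform and only the entry decision depends on $f$. Its log-odds equal $\frac\gamma2\mathbb E_\mu[\varphi f]$ plus a term that does not depend on $f$.

Draw $f\sim\rho$. Let $\mathbb P$ be the joint law of $f$ and the transcript when the follower has utility $f$. Let $\mathbb Q$ be the joint law when he has utility $\bar f$. Under $\mathbb Q$ the transcript is independent of $f$. The chain rule and (F4) therefore give
$${\rm KL}(\mathbb Q\|\mathbb P)\le T\mathsf W/32.$$
Independence also gives $\mathbb E_{\mathbb Q}\|\hat f-f\|_{L^2(\mu)}^2\ge\mathsf V$. Since $\|\hat f-f\|_{L^2(\mu)}\le2$, (F2) and (13) yield
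$$\sqrt{\mathsf V}\le\epsilon_0+2\sqrt{T\mathsf W/32}.$$
So $\mathsf V\le2\epsilon_0^2+T\mathsf W/4$ for all $\mu$ and $\rho$, which proves (ii). ∎

### C.2 Proof of Corollary 6.3

(i) Let $w$ be uniform, and let $\mu$ compare a uniform nonzero $x$ with the outcome of utility $0$. The values $f_w(x)$ are pairwise independent fair bits. So $\mathsf V=1/4$ and $\mathsf W\le\mathsf V/(2^n-1)$. Hence ${\rm SQ}(\mathcal F,\zeta)\ge(2^n-1)/2$ whenever $\zeta^2\le\mathsf V/2$. Apply Theorem 6.1.

(ii) The entropy bound follows from $|f_w-f_{w'}|\le\|w-w'\|_\infty$. For the lower bound we write a periodic function as a sum of shifted neurons, as in Yehudai and Shamir (2019). For integers $0\le j\le n$,
$$j\bmod2=\sum_{k=0}^{n-1}(-1)^kc_k\,(j-k)_+,\qquad c_0=1,\quad c_k=2\ \ (k\ge1).$$
For binary $x$, let $z_x^+$ put mass $c_k/(2n)$ on $(x,k)$ for each even $k$, and let $z_x^-$ do the same for each odd $k$. Put the remaining mass on the outcome of utility $0$. For binary $w$,
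$$f_w(z_x)=\frac{\langle w,x\rangle\bmod2}{2n^2}.$$
The argument in (i) now applies with $\mathsf V=1/(16n^4)$.

(iii) A volume bound gives ${\rm Ent}(\mathcal F,\xi)\le n\log(1+2/\xi)$. The covariance operator of $f\sim\rho$ in $L^2(\mu)$ has trace $\mathsf V$ and rank at most $n$. If $\mathsf V>0$, it has an eigenvalue $\lambda_1\ge\mathsf V/n$ with a unit eigenfunction $\phi$. Then
$$\lambda_1|\phi(z)|=\big|\operatorname{Cov}\big(f(z),\langle f,\phi\rangle\big)\big|\le\sqrt{\lambda_1}.$$
So $\sqrt{\lambda_1}\phi$ takes values in $[-1,1]$, and its inner product with $f$ has variance $\lambda_1^2$. Splitting it into positive and negative parts gives $\sqrt{\mathsf W}\ge\lambda_1/2$. Thus
$$\mathsf V\le2n\sqrt{\mathsf W}\le(n/\zeta)^2\,\mathsf W+\zeta^2.$$
Apply Theorem 6.2. ∎

## Appendix D: Proof of Theorem 7.1

For (i), run Algorithm 1 with $\epsilon=(HK^2\log(|\mathcal P||\mathcal F|)/T)^{1/3}$, and then play its output in all remaining episodes. Each exploration episode costs at most $H$, and each later episode costs at most $\epsilon$ in expectation. The total is $O(T\epsilon)$.

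For (ii), let $\alpha=\frac1{36}(n/T)^{1/3}\le\frac1{36}$. Draw $w$ uniformly from $\{0,1\}^n\setminus\{0\}$, and let $\chi_w=2f_w-1$. These functions are orthonormal and have mean zero under the uniform distribution.

**Step 1. The game.** Rewards at step 1 are zero. If the follower stays out, he receives $1/4$ at step 2 and the leader receives $0$. If he enters, the state $x$ is uniform on $\{0,1\}^n$, and the leader either pays ($a_2=1$) or does not. She receives $1-a_2$. He receives $a_2c_w(x)$, where
$$c_w=\frac{1+\alpha\chi_w}2=\alpha f_w+\frac{1-\alpha}2$$
is the utility of a known lottery. We absorb the first public signal into the learner's randomization, and define $\pi_0,\pi_1$ as in Appendix C.1.

**Step 2. Menus are costly.** For $c\in[1/4,3/4]$, let
$$V(c)=\tfrac18\log\Big(\tfrac12\sum_be^{8c\pi_b}\Big).$$
The payment probability is $m(c)=V'(c)$, and $0\le m'\le2$. Moreover,
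$$8V(c)=8c\,m(c)-{\rm KL}(\nu\|{\rm uniform})\le8c\,m(c)-\tfrac14(\pi_1-\pi_0)^2.$$
The inequality follows from Pinsker's inequality and $|\nu(1)-\frac12|\ge\frac12\tanh|\pi_1-\pi_0|\ge0.38\,|\pi_1-\pi_0|$.

Put
$$D=\mathbb E(\pi_1-\pi_0)^2,\qquad m_w=\mathbb E\,m(c_w(x)),\qquad\beta_w=\mathbb E[m(c_w(x))\chi_w(x)].$$
The entry log-odds $\ell_w$ and the leader's value satisfy
$$\ell_w\le4m_w-2+4\alpha\beta_w-D/4,\qquad J=(1-m_w)\operatorname{sig}(\ell_w).$$
The Markov simultaneous commitment with the same payment probability at each $x$ does at least as well. So ${\rm SubOpt}\ge0$ for every commitment.

The function $(1-m)\operatorname{sig}(4m-2)$ is log-concave, with maximum $1/4$ at $m=1/2$. If $m\le7/8$, subtracting $D/4$ inside $\operatorname{sig}$ lowers it by at least $D/384$, because $\operatorname{sig}'\ge1/12$ on $[-9/4,3/2]$. If $m>7/8$, it is below $1/8$. Therefore
$$J\le\tfrac14+\alpha|\beta_w|-D/384.$$
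Paying exactly when $\chi_w(x)=1$ earns $\frac12\operatorname{sig}(2\alpha)\ge\frac14+\frac\alpha6$. Hence
$${\rm SubOpt}\ge\alpha/6-\alpha|\beta_w|+D/384.\tag{14}$$

**Step 3. Entry decisions reveal little.** Define
$$\varphi(x)=\alpha^{-1}\,\mathbb E\big[V(\tfrac{1+\alpha}2)-V(\tfrac{1-\alpha}2)\bigm|x\big]\in[0,1].$$
Then $\ell_w=\ell_0+4\alpha\langle\varphi,\chi_w\rangle$, where $\ell_0$ and $\varphi$ depend only on the commitment. Since $0\le m'\le2$, we also have $|\beta_w-\langle\varphi,\chi_w\rangle|\le2\alpha$.

Call the commitment *aligned* with $w$ if $|\langle\varphi,\chi_w\rangle|>\alpha$. By Bessel's inequality, it is aligned with at most $\alpha^{-2}$ vectors $w$. By (14), an unaligned commitment has
$${\rm SubOpt}\ge\alpha/6-3\alpha^2\ge\alpha/12.$$

Consider a reference follower who enters with log-odds $\ell_0$ and chooses $b_2$ with log-odds $4(\pi_1-\pi_0)$. His behavior does not depend on $w$. For an unaligned commitment, (F4) and (14) bound the KL divergence of the true episode from the reference episode by
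$$2\alpha^4+2\alpha^2D\le770\,\alpha^2({\rm SubOpt}+\alpha).$$

**Step 4. Conclusion.** Stop the interaction as soon as an aligned commitment is announced, and let $E$ be the event that this happens within $T$ episodes. Let $\mathbb P$ and $\mathbb Q$ be the laws of $w$ and the stopped transcript under the true and reference followers. Let $R$ be the regret averaged over $w$. For large $n$,
$${\rm KL}(\mathbb P\|\mathbb Q)\le770\alpha^2(R+T\alpha)\le770\alpha^2R+\frac n{60},\qquad\mathbb Q(E)\le\frac{T\alpha^{-2}}{2^n-1}\le2^{-n/2}.$$

If $\mathbb P(E)\le1/2$, then $R\ge T\alpha/24$. Otherwise, data processing gives
$${\rm KL}(\mathbb P\|\mathbb Q)\ge\frac n4\log2-\log2\ge\frac n6$$
for large $n$, so $R\ge n/(5390\alpha^2)$. Both bounds are constant multiples of $n^{1/3}T^{2/3}$. ∎
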